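# The Smallest Mis-Selection Probability of Least Squares Selection Rules in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study submodel selection in fixed design regression with a fixed number $k$ of regressors, unknown variance, and independent errors with bounded standardised moments of order $p>2$. The candidates include the zero model and the full model. A selection is wrong if it is too complex or misses a signal of a fixed size. For rules which use only the least squares estimator and the residual sum of squares, we determine the minimax probability of mis-selection, up to constants, for every design. It is an explicit function of the leverages and ranges from $n^{1-p}(\ln n)^{p/2}$ to $n^{(1-p)/2}$. Liebscher's test-based rule attains it at a suitable level. For leverages of order $o(n^{-1}\ln n)$ we find the exact constant. Liebscher's rule attains this constant too, whereas for $k+1$ nested models every generalised information criterion loses at least the factor $k^{p/2}$. An example shows that the underfitting rate originally stated for the rule can fail when the level tends to zero.

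**Keywords:** Linear Regression; Model Selection; Lower Bounds; Heavy Tails; Leverage

## 1. Introduction

This paper asks how small the probability of selecting a wrong linear model can be made when the errors have only $p$ moments. Our starting point is the rule of Liebscher [1], which tests every submodel at level $\alpha_n$ and selects the simplest one that is not rejected. For bounded designs, [1, Theorem 3.1] states that the true model is rejected with probability $\alpha_n(1+o(1))+O(n^{-1/2})$ if $p\ge3$. It also states that the other kinds of mis-selection have probability $O(n^{1-p})$, provided that $\alpha_n$ decreases at most polynomially. Taken together, these bounds give no better total than $O(n^{-1/2})$.

Convergence rates for information criteria were studied by Zhang [2] and Shao [3]. Kim, Kwon and Choi [4] relate the consistency of such criteria in high dimensions to the tails of the errors. Chambaz [5] treats optimal error exponents for nested models. Tsao [6] proves the consistency of a rule close to that of [1]. The influence of the design on the size of the $F$-test under non-normal errors goes back to Box and Watson [7]; see [8] for recent results. We know of no earlier lower bound, under a moment condition, which covers all the usual selection rules at once.

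Almost all of these rules see the data only through the least squares estimator and the residual sum of squares. We call them least squares rules. Our results are the following.

1) For every design we determine the order of the minimax mis-selection probability of least squares rules. The rule of [1] attains it, whatever the grading of complexity.

2) For designs with small leverages we obtain the exact constant, both for the total error and for the underfitting error at a prescribed level $\alpha_n\to0$. The rule of [1] is optimal in both senses. For nested models, a generalised information criterion is worse in total error by at least the factor $k^{p/2}$.

3) The exponent $1-p$ in [1] cannot be improved by any least squares rule whose level stays away from one. When $\alpha_n\to0$, an additional factor $(\ln(1/\alpha_n))^{p/2}$ is unavoidable in the worst case. This factor is missing in [1, Theorem 3.1], and we give a counterexample with a fixed error distribution.

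Several ingredients are classical. That a single outlier can make a $t$-test accept is known from the theory of test resistance [9]. Catoni [10] uses distributions with one rare large value to bound the accuracy of the sample mean from below. Our averaging over the scale is the Hunt–Stein argument [11]. The new step is to show that an outlier lets a large signal imitate, in the least squares statistics, the moderate deviations of pure noise, and to compare the probabilities of the two events for every design.

Section 2 introduces the models and the error probabilities. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Models

The master model is

$$Y=X\beta+\sigma e,\qquad \beta\in\mathbb R^k,\quad\sigma>0. \tag{1}$$

The design $X\in\mathbb R^{n\times k}$ has rank $k$ and may depend on $n$ in any way. We fix $k$, $p>2$, $\delta>0$ and $m>m_p$, where $m_p>1$ is the $p$-th absolute moment of $\mathcal N(0,1)$. Let $\mathcal E$ be the class of laws of $e=(e_1,\dots,e_n)^T$ with independent components satisfying

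$$\mathbb Ee_i=0,\qquad\mathbb Ee_i^2=1,\qquad\mathbb E|e_i|^p\le m.$$

As in [1], the components need not be identically distributed.

The leverages $h_1,\dots,h_n$ are the diagonal entries of $X(X^TX)^{-1}X^T$. They lie in $[0,1]$ and sum to $k$. Put $H_n=\sum_ih_i^{p/2}$, so that $n^{1-p/2}\le H_n\le k$. If $n^{-1}X^TX$ has a regular limit, then $n^{p/2}H_n$ has the same order as the quantity $B_{np}=\max_j\sum_i|x_{ij}|^p$ of [1].

The submodels are distinct linear subspaces $\Theta_1,\dots,\Theta_{\bar\nu}$ of dimensions $l(\nu)$, with $\Theta_1=\{0\}$ and $\Theta_{\bar\nu}=\mathbb R^k$. They carry complexities $d(\nu)$ which are strictly increasing under inclusion and otherwise arbitrary. Let $\hat\beta$ and $R_n$ be the least squares estimator and the residual sum of squares in (1). Let $S_\nu$ be the residual sum of squares of submodel $\nu$, and put

$$M_n(\nu)=S_\nu-R_n,\qquad \bar M_n(\nu)=\frac{(n-l(\nu))M_n(\nu)}{S_\nu},$$

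with $0/0=0$. A proper submodel is *admissible* at level $\alpha_n$ if $\bar M_n(\nu)\le\chi^2_{k-l(\nu)}(1-\alpha_n)$. The full model is always admissible. Liebscher's rule $\nu^*$ selects an admissible submodel of minimal complexity. We use the same level for all complexities, and the way ties are broken will not matter.

A *least squares rule* is a measurable, possibly randomised, function of $(\hat\beta,R_n)$ with values in $\{1,\dots,\bar\nu\}$. It may depend on $X,p,m,\delta$, and it need not be scale invariant. Examples are $\nu^*$, AIC, BIC, $C_p$, stepwise $F$-tests, multiple testing based on the usual $t$-statistics, and Bayes rules for the normal likelihood. Leave-one-out cross-validation is not an example.

Define

$$d_\beta=\min\{d(\nu):\beta\in\Theta_\nu\},\qquad\Delta_\nu(\beta)=\min_{b\in\Theta_\nu}n^{-1/2}\|X(\beta-b)\|.$$

A rule $\hat\nu$ *overfits* if $d(\hat\nu)>d_\beta$. It *underfits* if $\Delta_{\hat\nu}(\beta)\ge\delta\sigma$. Suppose that $\beta\in\Theta_\nu$ and that $\Delta_\mu(\beta)\ge\delta\sigma$ for all $\mu\ne\nu$ with $d(\mu)\le d(\nu)$. Then the union of the two events is exactly $\{\hat\nu\ne\nu\}$.

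We write $O_n(\hat\nu)$, $U_n(\hat\nu)$ and $\mathrm{PMS}_n(\hat\nu)$ for the probabilities of overfitting, of underfitting and of their union, each maximised over $\beta$, $\sigma$ and $\mathcal E$. The quantity $O_n^0(\hat\nu)$ is defined like $O_n(\hat\nu)$, but for normal errors only. Finally, with infima over least squares rules,

$$\mathrm{PMS}_n^*=\inf\mathrm{PMS}_n(\hat\nu),\qquad U_n^*(\alpha)=\inf\{U_n(\hat\nu):O_n^0(\hat\nu)\le\alpha\}.$$

## 3. Optimal Bounds for the Selection Error

We put

$$\pi_n(\psi)=(m-1)\,\delta^{-p}\,n^{1-p}\psi^{p/2}.$$

The first theorem concerns rules which control overfitting at a given level.

**Theorem 3.1.** Let $\alpha_n\le\bar\alpha<1$ and $\ln(1/\alpha_n)=o(n)$.

1) For every sequence of designs, Liebscher's rule at level $\alpha_n$ satisfies
$$U_n(\nu^*)=O\Big(n^{-p/2}H_n+n^{1-p}\big(1+\ln(1/\alpha_n)\big)^{p/2}\Big).$$

2) For every sequence of designs, $\liminf n^{p-1}U_n^*(\alpha_n)>0$. If $\alpha_n\to0$, then
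$$U_n^*(\alpha_n)\ge(1-o(1))\,\pi_n\big(2\ln(1/\alpha_n)\big).$$

3) If $\alpha_n\to0$ and $H_n=O(n^{1-p/2})$, then $O_n^0(\nu^*)\le\alpha_n$ for large $n$, and
$$U_n(\nu^*)\sim U_n^*(\alpha_n)\sim\pi_n\big(2\ln(1/\alpha_n)\big).$$

The term $n^{-p/2}H_n$ in part 1) corresponds to the bound $B_{np}n^{-p}$ of [1]. The second term is the required correction. Next we let the level be free and minimise the total error. Define

$$\rho_n=\pi_n\big(2(p-1)\ln n\big)=(m-1)\big(2(p-1)\big)^{p/2}\delta^{-p}\,n^{1-p}(\ln n)^{p/2}.$$

**Theorem 3.2.** For every sequence of designs, $\mathrm{PMS}_n^*\ge(1-o(1))\rho_n$. If $\max_ih_i=o(n^{-1}\ln n)$, then
$$\mathrm{PMS}_n^*\sim\mathrm{PMS}_n(\nu^*)\sim\rho_n,$$
where $\nu^*$ has level $n^{-a_n}$ and $a_n\downarrow p-1$ sufficiently slowly.

The leverage condition holds for bounded designs with $n^{-1}X^TX$ tending to a regular limit. For general designs let

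$$f(t)=nt^{p/2},\qquad g(t)=\sum_{i:\,h_i>t}\Big(\frac{h_i}t\Big)^{p/2},\qquad r_n(X)=n^{-p/2}\min_{t\ge n^{-1}\ln n}\{f(t)+g(t)\}.$$

The minimum is attained, since $g$ is right-continuous and nonincreasing. Let $t_n$ be a minimiser. Comparison with $t=n^{-1/p}$ gives

$$n^{1-p}(\ln n)^{p/2}\le r_n(X)\le(k+1)n^{(1-p)/2},\qquad t_n\le(k+1)^{2/p}n^{-1/p}. \tag{2}$$

**Theorem 3.3.** There are positive constants $c,C,K,n_0$, depending only on $k,p,m,\delta$, with the following property. For $n\ge n_0$, every design of rank $k$, and every family of submodels and grading as in Section 2,
$$c\,r_n(X)\le\mathrm{PMS}_n^*\le\mathrm{PMS}_n(\nu^*)\le C\,r_n(X),$$
where $\nu^*$ has level $\exp(-Knt_n)$.

Both terms of $r_n(X)$ describe a single outlier. With a critical value of order $nt$, the term $f$ accounts for an outlier which hides a signal by inflating $R_n$. The term $g$ accounts for an outlier at a point of high leverage which feigns a signal. The lower bounds use only two errors: selecting a nonzero model when $\beta=0$, and selecting the zero model when $\Delta_1(\beta)\ge\delta\sigma$.

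The generalised information criterion of [3] minimises $S_\nu+\lambda_nl(\nu)R_n/(n-k)$ with a deterministic $\lambda_n\ge0$.

**Proposition 3.4.** Let the submodels be nested, with dimensions $0,1,\dots,k$. For every sequence of designs and every sequence $\lambda_n$,
$$\liminf_{n\to\infty}\mathrm{PMS}_n(\mathrm{GIC})/\rho_n\ge k^{p/2}.$$

Hence, under the leverage condition of Theorem 3.2, Liebscher's rule is strictly better than every such criterion when $k\ge2$.

Two restrictions in these results are essential. The first is that $\sigma$ is unknown. If it is known, one may select the simplest submodel with $M_n(\nu)\le n\delta^2\sigma^2/4$. By (3) and (4) below, this rule errs with probability $O(n^{-p/2}H_n)$, which is always $O(r_n(X)/\ln n)$ by (11).

The second is the restriction to least squares rules. In the location model, a majority vote of $\nu^*$ over blocks of a large fixed size has exponentially small error, by Theorem 3.3 and Hoeffding's inequality. This is the median-of-means principle [12].

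## 4. Examples

**Example 1 (a fixed error distribution).** Let $Y_i=1+\varepsilon_i$, with the zero model and the location model as candidates. Take $\alpha_n=1/n$, so that the critical value is $\psi_n\sim2\ln n$. Let the errors be i.i.d. and symmetric, with
$$\mathbb P\{|\varepsilon_i|>x\}=x^{-p}(\ln x)^{-s}\quad\text{for large }x,\qquad 1<s<p/2.$$
Then $\mathbb E|\varepsilon_i|^p<\infty$, and all assumptions of [1, Theorem 3.1, part 2)] hold with $B_{np}=n$. That theorem claims that the zero model is selected with probability $O(n^{1-p})$.

Put $\tau=4n/\sqrt{\psi_n}$. Let $A_j$ be the event that $|\varepsilon_j|>\tau$, that $|\varepsilon_i|\le\tau$ for $i\ne j$, and that $|\sum_{i\ne j}Y_i|\le2n$. These events are disjoint, and $\mathbb P(A_j)\sim\mathbb P\{|\varepsilon_1|>\tau\}$ by the law of large numbers. On $A_j$, for large $n$,
$$\sqrt{\bar M_n(1)}=\frac{|\sum_iY_i|}{(\sum_iY_i^2)^{1/2}}\le1+\frac{2n}{\tau-1}\le\sqrt{\psi_n}.$$
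So the zero model is selected with probability at least $c\,n^{1-p}(\ln n)^{p/2-s}$, which contradicts the claim. The gap in [1] is in its inequality (6), where $\sum_i\mathbb E|\varepsilon_i|^p$ is treated as bounded. □

**Example 2 (unbalanced ANOVA).** Take two groups of sizes $N\le n/2$ and $n-N$. For large $n$ and $t\ge n^{-1}\ln n$, we have $g(t)=N^{1-p/2}t^{-p/2}$ if $t<1/N$, and $g(t)=0$ otherwise. Minimising $f+g$ gives

| Size of the small group | Order of $\mathrm{PMS}_n^*$ |
|---|---|
| $1\le N\le n^{2/(p+2)}$ | $n^{(1-p)/2}N^{(2-p)/4}$ |
| $n^{2/(p+2)}\le N\le n/\ln n$ | $n^{1-p/2}N^{-p/2}$ |
| $n/\ln n\le N\le n/2$ | $n^{1-p}(\ln n)^{p/2}$ |

Thus both extremes in (2) occur. □

**Example 3 (one remote design point).** Let $k=1$, $x_{11}=n^{1/p}$ and $x_{i1}=1$ for $i>1$. Then $n^{-1}X^TX\to1$ and $B_{np}=O(n)$, just as for a bounded design. However, $h_1\sim n^{2/p-1}$. Hence $\mathrm{PMS}_n^*$ has order $n^{1-3p/4}$ for $p\le4$, and order $n^{2-p}$ for $p\ge4$. The order of $B_{np}$ therefore does not determine the attainable rate. □

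## 5. Proofs

The letters $c,C$ denote positive constants which depend only on $k,p,m,\delta$, unless further dependence is indicated. We argue along arbitrary sequences of designs, families and rules. Since the constants do not depend on these sequences, the resulting bounds are uniform.

Let $Q\in\mathbb R^{n\times k}$ have orthonormal columns which span the column space of $X$. Its rows $q_i^T$ satisfy $\|q_i\|^2=h_i$. Put $\theta=n^{-1/2}Q^TX\beta$ and $\xi=Q^Te$. Then $\|\theta\|=\Delta_1(\beta)$, and

$$Z:=Q^TY=\sqrt n\,\theta+\sigma\xi,\qquad R_n=\sigma^2(\|e\|^2-\|\xi\|^2),\qquad\sqrt{M_n(\nu)}=\operatorname{dist}(Z,Q^TX\Theta_\nu). \tag{3}$$

The Fuk–Nagaev inequality [13,14] states that independent centred variables $W_i$ satisfy
$$\mathbb P\Big\{\Big|\sum W_i\Big|\ge x\Big\}\le C_px^{-p}\sum\mathbb E|W_i|^p+2\exp\Big(-c_px^2\Big/\sum\mathbb EW_i^2\Big).$$
Applied coordinatewise, it gives for every index set $I$

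$$\mathbb P\Big\{\Big\|\sum_{i\in I}q_ie_i\Big\|\ge x\Big\}\le Cx^{-p}\sum_{i\in I}h_i^{p/2}+C\exp(-cx^2). \tag{4}$$

The largest and smallest possible critical values are $\bar\psi_n=\chi_k^2(1-\alpha_n)$ and $\underline\psi_n=\chi_1^2(1-\alpha_n)$. Both are equivalent to $2\ln(1/\alpha_n)$ as $\alpha_n\to0$.

If $\beta\in\Theta_\nu$, then $M_n(\nu)\le\sigma^2\|\xi\|^2$, and hence $\bar M_n(\nu)\le n\|\xi\|^2/\|e\|^2$. The rule $\nu^*$ can overfit only if a submodel containing $\beta$ with complexity $d_\beta$ is inadmissible. Therefore

$$O_n(\nu^*)\le\sup_{\mathcal E}\mathbb P\{n\|\xi\|^2>\underline\psi_n\|e\|^2\}. \tag{5}$$

The first three lemmas serve for the upper bounds.

**Lemma 5.1.** The following hold uniformly over $\mathcal E$.

1) For $0<\eta<1$, $\mathbb P\{\|e\|^2\le(1-\eta)n\}\le\exp(-c_\eta n)$.

2) If $\tau^2/n\to\infty$, then $\mathbb P\{\|e\|\ge\tau\}\le(m-1+o(1))\,n\tau^{-p}$.

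*Proof.* We have $\mathbb Ee_i^2\mathbf 1\{|e_i|\le x\}\ge1-mx^{2-p}$. Part 1) follows from Hoeffding's inequality for these truncated squares, with $x$ large and fixed.

By Lyapunov's inequality, $\mathbb E|e_i|^p\mathbf 1\{|e_i|\le x\}\ge1-o(1)$ as $x\to\infty$. Consequently,
$$\mathbb P\{|e_i|>x\}\le(m-1+o(1))x^{-p}.$$
Fix $b,\eta\in(0,1)$ and put $W_i=e_i^2\mathbf 1\{|e_i|\le b\tau\}$. If $\|e\|\ge\tau$, then some $e_i^2$ exceeds $(1-\eta)\tau^2$, or two of the $|e_i|$ exceed $b\tau$, or $\sum W_i\ge\eta\tau^2$.

The first event has probability at most $(m-1+o(1))(1-\eta)^{-p/2}n\tau^{-p}$. The second has probability at most $(nm(b\tau)^{-p})^2=o(n\tau^{-p})$.

For the third event let $p'=\min(p,4)$ and $s=2p/(p'-2)\ge p$. We have
$$\mathbb EW_i^s\le m(b\tau)^{2s-p},\qquad\mathbb EW_i^2\le m\tau^{4-p'},$$
and $\sum\mathbb EW_i\le n\le\eta\tau^2/2$ for large $n$. Rosenthal's inequality [15] bounds $\mathbb E|\sum(W_i-\mathbb EW_i)|^s$ by $C\{\sum\mathbb EW_i^s+(\sum\mathbb EW_i^2)^{s/2}\}$. So the third event has probability at most
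$$C\eta^{-s}\big\{b^{2s-p}n\tau^{-p}+(n\tau^{-p'})^{s/2}\big\}\le C\eta^{-s}\big(b^{2s-p}+n^{-1}\big)n\tau^{-p},$$
where we used $n\le\tau^2$. Let $n\to\infty$, then $b\to0$, then $\eta\to0$. □

**Lemma 5.2.** Let $\kappa=\frac12(\frac1p+\frac12)$ and $J=\lceil p/(\kappa p-1)\rceil$. For $0<\eta\le1$ and $n\ge n_\eta$, and for all $t>0$, $x\ge1$ and laws in $\mathcal E$,
$$\mathbb P\Big\{\Big\|\sum_{h_i\le t}q_ie_i\Big\|>(1+\eta)x+\sqrt{Jt}\,\|e\|\Big\}\le C_\eta\exp\Big(-\frac{x^2}{2+2x\sqrt t\,n^\kappa}\Big)+Cn^{-p}.$$

*Proof.* The probability that at least $J$ of the $|e_i|$ exceed $n^\kappa$ is at most $(mn^{1-\kappa p})^J\le Cn^{-p}$. Outside this event, the corresponding terms contribute at most $\sqrt{Jt}\|e\|$ to the sum, by the Cauchy–Schwarz inequality.

The remaining sum is $Q^Te'$, where $e_i'=e_i\mathbf 1\{|e_i|\le n^\kappa,\ h_i\le t\}$. Its mean satisfies
$$\|Q^T\mathbb Ee'\|\le\|\mathbb Ee'\|\le mn^{1/2-\kappa(p-1)}\to0.$$
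For a unit vector $v$, the variable $v^TQ^T(e'-\mathbb Ee')$ is a sum of independent centred terms bounded by $2\sqrt t\,n^\kappa$, with total variance at most one. By Bernstein's inequality, it exceeds $x$ with probability at most $\exp(-x^2/(2+2x\sqrt t\,n^\kappa))$. Apply this to a finite set of unit vectors such that $\|y\|\le(1+\eta/2)\max_vv^Ty$ for all $y\in\mathbb R^k$. □

**Lemma 5.3.** Let $\alpha_n\le\bar\alpha<1$, $\ln(1/\alpha_n)=o(n)$ and $\eta>0$. For large $n$,
$$U_n(\nu^*)\le(1+\eta)\pi_n(\bar\psi_n)+C_\eta n^{-p/2}H_n.$$

*Proof.* We may take $\sigma=1$. Suppose that some $\nu$ with $\Delta_\nu(\beta)\ge\delta$ is admissible. Then $(n-k)M_n(\nu)\le\bar\psi_n(M_n(\nu)+R_n)$, and (3) gives
$$\delta\sqrt n-\|\xi\|\le\sqrt{M_n(\nu)}\le\Big(\frac{\bar\psi_n}{n-k-\bar\psi_n}\Big)^{1/2}\|e\|.$$
Hence, for $0<b<1$, either $\|\xi\|\ge b\delta\sqrt n$ or
$$\|e\|\ge(1-b)\,\delta\,\big(n(n-k-\bar\psi_n)/\bar\psi_n\big)^{1/2}.$$
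Neither event depends on $\nu$ or $\beta$. Apply (4) to the first and Lemma 5.1 to the second, and choose $b$ small. The exponential term in (4) is absorbed because $n^{-p/2}H_n\ge n^{1-p}$. □

The next two lemmas serve for the lower bounds. On $\{R_n>0\}$ define
$$T=\sqrt{n/R_n}\;Z.$$

**Lemma 5.4.** For every least squares rule there is a measurable function $\varphi:\mathbb R^k\to[0,1]$ with the following properties, for $\sigma=1$ and all error laws in $\mathcal E$.

1) If $\theta=0$, $R_n>0$ almost surely, and $T$ has a density, then $\mathbb E(1-\varphi(T))\le O_n$. For normal errors, $O_n$ may be replaced by $O_n^0$.

2) If $\theta$ is random, independent of $e$, has a density and satisfies $\|\theta\|\ge\delta$, then $\mathbb E\varphi(T)\mathbf 1\{R_n>0\}\le U_n$.

If the rule depends only on $T$, then $\varphi(T)$ can be taken as its probability of selecting the zero model.

*Proof.* Let $\phi(z,u)$ be the probability that the rule selects the zero model when $T=z$ and $\ln\sqrt{R_n}=u$. Put
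$$\varphi_j(z)=\frac1{2j}\int_{-j}^j\phi(z,u)\,du.$$
With $n$ fixed, let $\varphi$ be a weak-* limit in $L^\infty(\mathbb R^k)$ of a subsequence of $(\varphi_j)$.

Multiplying $(\beta,\sigma)$ by $\exp(u)$ preserves $T$ and shifts $\ln\sqrt{R_n}$ by $u$. Consider the probability that $R_n>0$ and the zero model is selected, and average it over $u\in[-j,j]$. The average differs from $\mathbb E\varphi_j(T)\mathbf 1\{R_n>0\}$ by at most
$$\mathbb E\min(1,|\ln R_n|/j)\mathbf 1\{R_n>0\},$$
which tends to zero as $j\to\infty$.

In case 1) the average is at least $1-O_n$, or $1-O_n^0$ for normal errors, because every nonzero model overfits. In case 2) it is at most $U_n$, because the zero model underfits. In both cases $T$ has a density on $\{R_n>0\}$, so we may pass to the weak-* limit. □

Let $B(\mu,r)$ denote a Euclidean ball, and let $v_k$ be the volume of the unit ball. For $L>0$ put
$$\omega_L(\mu)=v_k^{-1}\int_{B(\mu,L+2)}(1-\varphi(z))\,dz.$$

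**Lemma 5.5.** Let $\liminf z_n>0$ and $z_n^2=o(n)$. For large $n$ there is a random vector $\zeta$ with $\mathbb E\|\zeta\|^2=k$ such that

$$U_n\ge(1-o(1))\,\pi_n(z_n^2)\;\mathbb E\Big[\varphi\Big(\frac{V+\zeta}{\sqrt{1-\|\zeta\|^2/n}}\Big)\mathbf 1\{\|\zeta\|^2<n\}\Big] \tag{6}$$

for every random vector $V$ which is independent of $\zeta$, has a density and satisfies $\|V\|\ge z_n$. In particular, for fixed $L$ and $z_n+1\le\|\mu\|\le\sqrt n$,

$$U_n\ge(1-o(1))\,\pi_n(z_n^2)\,\big(1-k/L^2-\omega_L(\mu)\big). \tag{7}$$

*Proof.* Put
$$\tau=\delta n/z_n,\qquad w=(m-1)\tau^{-p},\qquad b^2=\frac{1-w\tau^2}{1-w}.$$
For large $n$ we have $0<b\le1<\tau$. Let the $e_i$ be i.i.d. and symmetric, with $|e_i|=\tau$ with probability $w$ and $|e_i|=b$ otherwise. This law belongs to $\mathcal E$.

Let $A$ be the event that exactly one $|e_i|$ equals $\tau$. Since $nw\to0$,
$$\mathbb P(A)\sim nw=\pi_n(z_n^2).$$
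On $A$ the norm $\|e\|$ equals the constant $\varrho=(\tau^2+(n-1)b^2)^{1/2}\ge\tau$. Given $A$, the $e_i$ are uncorrelated and have second moment $\varrho^2/n$. Let $\zeta$ have the conditional law of $\sqrt n\,\xi/\varrho$ given $A$. Then $\mathbb E\|\zeta\|^2=k$.

Choose $\theta=\varrho V/n$, independently of $e$. Then $\|\theta\|\ge\delta$. Given $A$, (3) becomes
$$Z=\varrho n^{-1/2}(V+\zeta),\qquad R_n=\varrho^2(1-\|\zeta\|^2/n).$$
So (6) follows from Lemma 5.4, part 2).

For (7), let $V$ be uniform on $B(\mu,1)$, and condition on a value of $\zeta$ with $\|\zeta\|\le L$. For large $n$, the factor $a=(1-\|\zeta\|^2/n)^{-1/2}$ lies in $[1,1+L^2/n]$. Hence $a(V+\zeta)$ is uniform on a ball of radius at least one which is contained in $B(\mu,L+2)$. The conditional mean of $\varphi$ is therefore at least $1-\omega_L(\mu)$. Finally, $\mathbb P\{\|\zeta\|\le L\}\ge1-k/L^2$. □

For $\theta=0$ and normal errors, $T$ has a rescaled multivariate $t$-distribution. Its density is

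$$c_n(1+\|z\|^2/n)^{-n/2}\ \ge\ c_n\exp(-\|z\|^2/2),\qquad c_n\to(2\pi)^{-k/2}. \tag{8}$$

Lemma 5.4, part 1), therefore gives

$$\omega_L(\mu)\le C\,O_n^0\,\exp\big((\|\mu\|+L+2)^2/2\big). \tag{9}$$

We now prove the results of Section 3.

**Proof of Theorem 3.1.** 1) This follows from Lemma 5.3 and $\bar\psi_n\le C(1+\ln(1/\alpha_n))$.

2) Consider a rule with $O_n^0\le\bar\alpha$. The densities (8) are uniformly bounded and tight. By Lemma 5.4, there are $r,c_1>0$, depending only on $k$ and $\bar\alpha$, such that $\int_{B(0,r)}\varphi\ge c_1$.

Fix $z\in(0,r)$ with $v_k(2z)^k\le c_1/2$, and put $L=2\sqrt k$. Apply (6) with $z_n=z$ and $V$ uniform on $\{z\le\|v\|\le r+L\}$. Given a value of $\zeta$ with $\|\zeta\|\le L$, the argument of $\varphi$ is uniform on a set of bounded volume. For large $n$, this set contains $B(0,r)$ except for a ball of radius at most $2z$. So the expectation in (6) is bounded away from zero, which proves the first assertion.

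Now let $O_n^0\le\alpha_n\to0$. Fix $\eta\in(0,1)$ and $L$. Take $z_n^2=2(1-\eta)\ln(1/\alpha_n)$ and $\|\mu\|=z_n+1$. By (9), $\omega_L(\mu)\to0$. By (7),
$$\liminf\frac{U_n}{\pi_n(2\ln(1/\alpha_n))}\ge(1-\eta)^{p/2}(1-k/L^2).$$
Let $\eta\to0$ and $L\to\infty$.

3) Since $n^{-p/2}H_n=O(n^{1-p})=o(\pi_n(\bar\psi_n))$, Lemma 5.3 gives the upper bound for $U_n(\nu^*)$. In view of part 2), it remains to check the level.

Let $\beta\in\Theta_\nu$, $n'=n-l(\nu)$ and $q=k-l(\nu)\ge1$. Under normal errors, $\bar M_n(\nu)/n'$ has the beta distribution with parameters $q/2$ and $(n'-q)/2$. At $x<n'$, the ratio of the density of $\bar M_n(\nu)$ to the $\chi_q^2$-density is
$$\frac{\Gamma(n'/2)}{\Gamma((n'-q)/2)\,(n'/2)^{q/2}}\cdot\Big(1-\frac x{n'}\Big)^{(n'-q-2)/2}\exp(x/2).$$
The first factor is at most one, because $(\ln\Gamma)'(y)\le\ln y$. For $n'\ge2(q+2)$, the inequality $\ln(1-y)\le-y-y^2/2$ bounds the logarithm of the remaining product by $\frac x{2n'}(q+2-x/4)$. Thus the ratio is at most one for $x\ge4(q+2)$. Since $\underline\psi_n\to\infty$, we obtain $O_n^0(\nu^*)\le\alpha_n$ for large $n$. □

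**Proof of Theorem 3.2.** A rule with $\mathrm{PMS}_n\le\rho_n$ has $O_n^0\le\rho_n$. Hence $\mathrm{PMS}_n^*\ge\min(\rho_n,U_n^*(\rho_n))$. Since $\ln(1/\rho_n)\sim(p-1)\ln n$, the lower bound follows from Theorem 3.1, part 2).

For the upper bound, fix $a>a'>p-1$ and let $\alpha_n=n^{-a}$. Put $t=\max_ih_i$ and $x^2=2a'\ln n$. By assumption, $\sqrt{Jt}=o((\underline\psi_n/n)^{1/2})$. So for small $\eta$ and large $n$, the event in (5) together with $\|e\|^2>(1-\eta)n$ implies
$$\|\xi\|>(1+\eta)x+\sqrt{Jt}\,\|e\|.$$
Moreover, $x\sqrt t\,n^\kappa\to0$. Lemmas 5.1 and 5.2 yield
$$O_n(\nu^*)\le n^{-a'+o(1)}+O(n^{-p})=o(\rho_n).$$
Next, $n^{-p/2}H_n\le n^{1-p/2}t^{p/2}=o(\rho_n)$. By Lemma 5.3,
$$\limsup\mathrm{PMS}_n(\nu^*)/\rho_n\le\big(a/(p-1)\big)^{p/2}.$$
A diagonal argument as $a\downarrow p-1$ completes the proof. □

**Proof of Theorem 3.3.** *Upper bound.* Write $t=t_n$ and take $K\ge4J$. Since $nt\ge\ln n$, we have $Knt\le\underline\psi_n\le\bar\psi_n\le3Knt$ for large $n$. Put $x=\sqrt{Knt}/12$.

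On $\{\|e\|^2\ge n/4\}$, the event in (5) implies $\|\xi\|>3x+\sqrt{Jt}\|e\|$. In that case
$$\Big\|\sum_{h_i\le t}q_ie_i\Big\|>2x+\sqrt{Jt}\,\|e\|\qquad\text{or}\qquad\Big\|\sum_{h_i>t}q_ie_i\Big\|>x.$$
Apply Lemma 5.2 with $\eta=1$ to the first event, and (4) to the second. We have $x^2\ge K\ln n/144$ and $x/(\sqrt t\,n^\kappa)=\sqrt K\,n^{1/2-\kappa}/12$. So for a sufficiently large constant $K$, all exponential terms are $O(n^{-p})$. Together with Lemma 5.1, part 1), this gives

$$O_n(\nu^*)\le Cn^{-p/2}g(t)+Cn^{-p}\le Cr_n(X). \tag{10}$$

Splitting the sum $H_n$ at $t$, and using $nt\ge\ln n$ and (2), we find

$$H_n\le kt^{p/2-1}+t^{p/2}g(t)\le C\,\frac{f(t)+g(t)}{\ln n}. \tag{11}$$

Lemma 5.3 applies because $t\to0$. It gives $U_n(\nu^*)\le Cn^{-p/2}(f(t)+H_n)\le Cr_n(X)$. Adding (10) proves the upper bound.

*Lower bound.* Put $F=n^{p/2}r_n(X)$, and now define $t$ by $f(t)=F/2$. If $t<n^{-1}\ln n$, then $r_n(X)\le2n^{1-p}(\ln n)^{p/2}$, and Theorem 3.2 suffices. Otherwise the definition of $F$ gives $g(t)\ge F/2$. In this case $nt\to\infty$, and $t\to0$ by (2).

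We construct errors for the case $\theta=0$. Choose $b>0$ with $m_p^{1/p}+b^{1/p}\le m^{1/p}$. For $h_i>t$ put
$$\tau_i=\sqrt{nt/h_i}\in[\sqrt{nt},\sqrt n],\qquad w_i=b\tau_i^{-p}.$$
For the other indices put $\tau_i=w_i=0$. Then $\max_iw_i\tau_i^2\to0$. Let
$$e_i=N_i/\sqrt2+N_i'+\tau_i\chi_i,$$
where all the variables are independent, $N_i\sim\mathcal N(0,1)$, $N_i'\sim\mathcal N(0,\frac12-w_i\tau_i^2)$, and $\chi_i$ equals $1$ or $-1$ with probability $w_i/2$ each and zero otherwise. By Minkowski's inequality this law belongs to $\mathcal E$. Furthermore,
$$w:=\sum_iw_i=bn^{-p/2}g(t)\le bk(nt)^{-p/2}\to0.$$
So the event $A$ that exactly one $\chi_i$ is nonzero has probability at least $w/2$.

Write $e=N/\sqrt2+\tilde e$. The vector $Q^TN$ is standard normal and independent of $\big((I-QQ^T)N,N',\chi\big)$. These variables determine $R_n$ and $\tilde e$. Conditionally on them, $T$ has the law $\mathcal N(\mu,\gamma^2I)$, where
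$$\mu=\sqrt{n/R_n}\;Q^T\tilde e,\qquad\gamma^2=n/(2R_n).$$

Given any value of $\chi$ compatible with $A$, the following three inequalities hold with probability tending to one, uniformly in that value:

- $R_n\ge n/4$, because $2R_n$ is noncentral $\chi^2_{n-k}$ given $\tilde e$;
- $R_n\le9n$, because $\tau_i\le\sqrt n$ and the normal part of $e$ has norm at most $2\sqrt n$ with probability tending to one;
- $\|Q^TN'\|\le\sqrt{nt}/2$, because $\mathbb E\|Q^TN'\|^2\le k$.

The single outlier contributes to $Q^T\tilde e$ a vector of length $\tau_i\sqrt{h_i}=\sqrt{nt}$. Therefore, with probability at least $w/4$, we have $1/18\le\gamma^2\le2$ and
$$\mu\in D:=\{y:\sqrt{nt}/6\le\|y\|\le3\sqrt{nt}\}.$$
Let $L=2\sqrt k$. On this event the conditional density of $T$ is at least $c$ throughout $B(\mu,L+2)$. Lemma 5.4, part 1), shows that every least squares rule satisfies
$$O_n\ge c\,n^{-p/2}g(t)\inf_{y\in D}\omega_L(y).$$

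If the infimum is at least $1/4$, then $O_n\ge cr_n(X)$. Otherwise choose $y\in D$ with $\omega_L(y)<1/4$, and apply (7) at $y$ with $z_n=\sqrt{nt}/7$. This gives
$$U_n\ge\big(\tfrac12-o(1)\big)\pi_n(nt/49)\ge c\,n^{-p/2}f(t)\ge c\,r_n(X).$$
Since $\mathrm{PMS}_n\ge\max(O_n,U_n)$, the theorem follows. □

**Proof of Proposition 3.4.** Number the submodels so that $l(\nu)=\nu-1$, and let $P_\nu$ be the orthogonal projection onto $Q^TX\Theta_\nu$. The criterion strictly prefers the zero model to model $\nu>1$ exactly when
$$(1-k/n)\|P_\nu T\|^2<\lambda_nl(\nu),$$
and it strictly prefers model $\nu$ when the reverse inequality holds.

Fix $\eta\in(0,1/2)$, and put $\Lambda_n=2(p-1)\ln n$. Along a subsequence with $\lambda_n\le(1-\eta)\Lambda_n$, the comparison with model $2$ and the density bound (8) give
$$O_n^0\ge n^{-(1-\eta)(p-1)-o(1)}.$$
Hence $\mathrm{PMS}_n/\rho_n\to\infty$ along this subsequence.

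Along a subsequence with $\lambda_n>(1-\eta)\Lambda_n$, take $z_n^2=(1-2\eta)k\Lambda_n$. Let $\mu$ have length $z_n+1$ and be orthogonal to $Q^TX\Theta_k$, which has dimension $k-1$. For fixed $L$ and large $n$, every $z\in B(\mu,L+2)$ satisfies $\|z\|^2<k\lambda_n$, and also $\|P_\nu z\|^2\le(L+2)^2<\lambda_n$ for $\nu\le k$. So the zero model is selected on the whole ball, and $\omega_L(\mu)=0$. By (7),
$$\liminf U_n/\rho_n\ge\big((1-2\eta)k\big)^{p/2}(1-k/L^2).$$
Let $\eta\to0$ and $L\to\infty$. □
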